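# A Short Proof of the Dual Strong Convergence Principle in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the dual strong convergence principle of Marques Alves and Melo. The principle concerns the projection of a point onto a nonempty closed convex subset of a real Hilbert space. It states that the Lagrangian minimizers associated with dual feasible, asymptotically complementary affine multipliers are bounded, and that they converge strongly to the projection exactly when all their weak cluster points are feasible. We read both assertions off one inequality, of a type used by Browder, which is obtained by evaluating each multiplier at its own minimizer. Weak duality, weak lower semicontinuity of the norm and the Kadec–Klee argument are not needed.

**Key words:** Γ-duality · Hilbert spaces · best approximation · strong convergence · asymptotic complementarity.

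**Mathematics Subject Classification:** 49N15 · 47N10 · 65K10.

## 1 Introduction

Many iterative methods of convex optimization converge only weakly when the underlying Hilbert space is infinite dimensional. The proximal point method is the standard example: Rockafellar [1] established its weak convergence, and Güler [2] showed that convergence in norm may fail. One way to recover strong convergence, going back to Haugazeau [3], is to project the starting point onto outer approximations of the solution set. Solodov and Svaiter [4] used such projections in the proximal setting, and Bauschke and Combettes [5] turned the construction into a general principle.

Svaiter [6] explained this phenomenon through his Γ-duality theory. In the setting of maximal monotone operators, he pointed to asymptotic complementarity as the source of strong convergence. Marques Alves and Melo [7, Theorem 4.1] proved this for an arbitrary nonempty closed convex set, and called the result the dual strong convergence principle. They also showed that it covers sequences which the strongly convergent scheme of [5] cannot generate.

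Their proof, the only one we know of the full statement, has five stages:

1. Weak duality bounds the distance from the iterates to the starting point.
2. Weak lower semicontinuity of the norm transfers the bound to the weak cluster points.
3. Uniqueness of the nearest point identifies each cluster point with the projection.
4. It follows that the whole sequence converges weakly, and that its distances to the starting point converge.
5. The Kadec–Klee argument combines these two limits into strong convergence.

Stages 2–5 are also the usual route for Haugazeau-type methods, where complementarity is exact. See Alotaibi, Combettes and Shahzad [8, Proposition 2.1] and, recently, Madariaga [9, Theorem 3.1].

In this paper, we replace the five stages by one inequality and one passage to the limit. Once the origin is placed at the solution, writing out the complementarity term already gives a bound on the squared error.

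The way we conclude from this bound is classical. Browder [10], in his theorem on approximants to fixed points of nonexpansive maps, bounded the squared error by an affine function that is nonpositive on the solution set; see [11, Section 2] for an account. Solodov and Svaiter [4] finish in a similar way. Our contribution is the observation that such a bound follows directly from the definition of the iterates in [7], and that it proves the principle at full strength.

Section 2 fixes the notation and states the two textbook facts we use. Section 3 contains the proof and compares it with the earlier arguments. Section 4 derives an error bound from the same inequality and gives two examples.

## 2 Preliminaries and Notations

Throughout, $\mathcal H$ is a real Hilbert space, $C\subset\mathcal H$ is nonempty, closed and convex, and $x^0\in\mathcal H$. The point of $C$ nearest to $x$ is $P_C(x)$, and $d_C(x):=\|x-P_C(x)\|$. We write $\mathcal B(x^k)$ for the set of weak cluster points of $\{x^k\}$, that is, the limits of its weakly convergent subsequences.

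### 2.1 Basic Notions of Γ-Duality

The primal problem is

$$\begin{cases}\min\ \frac12\|x-x^0\|^2\\ \text{s.t. } x\in C,\end{cases}\tag{1}$$

and its solution is $P_C(x^0)$. The multipliers are taken from the set $\Gamma$ of continuous affine functions on $\mathcal H$. Each $\xi\in\Gamma$ has a constant gradient $\nabla\xi$, and $\xi(x)=\xi(0)+\langle\nabla\xi,x\rangle$. A multiplier is *dual feasible* if it belongs to

$$\Gamma(C):=\{\xi\in\Gamma:\ \xi(z)\le0,\ \forall z\in C\}.$$

These definitions are all that we take from Γ-duality.

### 2.2 Basic Facts on Hilbert Spaces

**Fact 2.1.** *If $P_C(x^0)=0$, then $\langle x^0,z\rangle\le0$ for all $z\in C$.*

*Proof.* For $t\in\,]0,1]$ we have $tz\in C$. Hence $\|x^0\|^2\le\|x^0-tz\|^2$, that is, $2\langle x^0,z\rangle\le t\|z\|^2$. Let $t\to0$. □

**Fact 2.2** ([12, Theorem 3.18])**.** *Every bounded sequence in $\mathcal H$ has a weakly convergent subsequence.*

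## 3 The Dual Strong Convergence Principle

The following scheme for problem (1) was introduced in [7].

**Γ-Algorithm:** Take $\xi^0=0$ and any $\xi^1,\xi^2,\ldots\in\Gamma(C)$. For each $k\ge0$, let

$$x^k=\arg\min_{x\in\mathcal H}\ \tfrac12\|x-x^0\|^2+\xi^k(x).\tag{2}$$

**Theorem 3.1** (Marques Alves and Melo [7, Theorem 4.1])**.** *Let $\{x^k\}$ and $\{\xi^k\}$ be generated by the Γ-Algorithm, and assume asymptotic complementarity: $\xi^k(x^k)\to0$. Then*

*i) $\{x^k\}$ is bounded;*

*ii) $x^k\to P_C(x^0)$ if and only if $\mathcal B(x^k)\subset C$.*

*Proof.* Let $p=P_C(x^0)$. Replacing $C$, $x^k$, $\xi^k$ by $C-p$, $x^k-p$, $\xi^k(\cdot+p)$, we may assume that $p=0$. In particular, $\xi^k(0)\le0$.

The gradient of the objective in (2) vanishes at $x^k$, so $\nabla\xi^k=x^0-x^k$. Therefore $\xi^k(x^k)=\xi^k(0)+\langle x^0-x^k,x^k\rangle$, and thus

$$\|x^k\|^2\le\langle x^0,x^k\rangle-\xi^k(x^k).\tag{3}$$

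The right-hand side is at most $\|x^0\|\|x^k\|$ plus a constant, which proves i).

Suppose that $\mathcal B(x^k)\subset C$. By i) and Fact 2.2, some subsequence realizes $\limsup_k\|x^k\|^2$ and converges weakly to a point $z$, which lies in $C$. Passing to the limit in (3) along this subsequence and using Fact 2.1, we get

$$\limsup_{k\to\infty}\|x^k\|^2\le\langle x^0,z\rangle\le0.$$

Hence $x^k\to0$. Conversely, if $x^k\to0$, then $\mathcal B(x^k)=\{0\}\subset C$. □

Haugazeau-type methods [3, 4, 5, 8] are built so that their iterates satisfy the hypothesis of the next corollary. Their known convergence criterion is therefore a special case.

**Corollary 3.1.** *Let $\{x^k\}$ satisfy $\langle x^0-x^k,z-x^k\rangle\le0$ for all $z\in C$ and all $k$. Then i) and ii) of Theorem 3.1 hold.*

*Proof.* The functions $\xi^k(x):=\langle x^0-x^k,x-x^k\rangle$ belong to $\Gamma(C)$ and satisfy (2), with $\xi^0=0$ and $\xi^k(x^k)=0$. □

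**Remark 3.1.** In the original coordinates, (3) reads

$$\|x^k-p\|^2\le\langle x^0-p,x^k-p\rangle-\xi^k(x^k).$$

Without its last term, this is the inequality behind Browder's theorem [10], where it comes from the nonexpansiveness of a map. Its left-hand side is the error itself, and the inner product on the right is weakly continuous in $x^k$. For this reason we never have to identify the cluster point $z$ or prove weak convergence first.

**Remark 3.2.** The proofs in [4] and [7] begin instead by comparing $\|x^k-x^0\|$ with $\|p-x^0\|$. Solodov and Svaiter [4], who treat one method with exact complementarity, convert this comparison into an error estimate by expanding a square, and then apply the projection inequality. Their argument can be adapted to the Γ-Algorithm. With $p=0$, weak duality gives $\|x^k-x^0\|^2+2\xi^k(x^k)\le\|x^0\|^2$, which expands to (3) with its right-hand side doubled. Compared with this adaptation, our proof saves the passage through objective values and the factor 2.

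**Remark 3.3.** The proof uses less than the theorem assumes. First, it suffices that $\liminf_k\xi^k(x^k)\ge0$. Second, each $\xi^k$ may be any proper lower semicontinuous convex function that is nonpositive on $C$. In that case (2) gives $x^0-x^k\in\partial\xi^k(x^k)$. With $p=0$, the subgradient inequality $\xi^k(x^k)\le\xi^k(0)+\langle x^0-x^k,x^k\rangle$ again yields (3).

## 4 An Error Bound and Two Examples

This section is not needed for Theorem 3.1. We first note that (3) bounds the error at each iteration in terms of primal infeasibility and the complementarity term.

**Proposition 4.1.** *Any sequences $\{x^k\}$ and $\{\xi^k\}$ generated by the Γ-Algorithm satisfy*

$$\|x^k-P_C(x^0)\|^2\le d_C(x^0)\,d_C(x^k)-\xi^k(x^k),\qquad\forall k\ge0.\tag{4}$$

*Proof.* Assume again that $P_C(x^0)=0$, so that $\|x^0\|=d_C(x^0)$. By Fact 2.1 and the Cauchy–Schwarz inequality,

$$\langle x^0,x^k\rangle\le\langle x^0,x^k-P_C(x^k)\rangle\le d_C(x^0)\,d_C(x^k).$$

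Insert this into (3), whose derivation did not use asymptotic complementarity. □

The bound is attained on the family considered in [7, Example 4.1].

**Example 4.1.** Let $x^0\neq0$ and $C=\{x:\langle x^0,x\rangle\le0\}$, so that $P_C(x^0)=0$. Take $\xi^k=(1-\alpha_k)\langle x^0,\cdot\rangle$, where $\alpha_0=1$ and $\alpha_k\in[0,1]$. Then

$$x^k=\alpha_kx^0,\qquad d_C(x^k)=\alpha_k\|x^0\|,\qquad\xi^k(x^k)=\alpha_k(1-\alpha_k)\|x^0\|^2.$$

Both sides of (3), and both sides of (4), equal $\alpha_k^2\|x^0\|^2$.

Our proof shares Fact 2.2 with the proof in [7]. The next example shows that this fact is inherent in the statement, already for $C=\{0\}$.

**Example 4.2.** Let $\{y^k\}_{k\ge1}$ lie in the unit ball of $\mathcal H$. In $\mathcal H\times\mathbb R$, take $C=\{0\}$, $x^0=(0,2)$, $\xi^0=0$ and, for $k\ge1$,

$$x^k=\Big(y^k,\ 1+\sqrt{1-\|y^k\|^2}\Big),\qquad\xi^k=\langle x^0-x^k,\cdot\rangle.$$

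Then $\xi^k\in\Gamma(C)$, (2) holds and $\xi^k(x^k)=0$. Since $\|x^k\|\ge1$, the sequence does not converge to $0$, so assertion ii) forces $\mathcal B(x^k)\ne\emptyset$. Thus $\{y^k\}$ has a weakly convergent subsequence, and any proof of Theorem 3.1 also proves Fact 2.2.

## 5 Concluding Remarks

The dual strong convergence principle follows from inequality (3), the projection inequality and the extraction of one weakly convergent subsequence. Each hypothesis has a single role. Dual feasibility gives (3), asymptotic complementarity controls its last term, and feasibility of the weak cluster points makes its inner product nonpositive in the limit. As in [7], this last hypothesis must be checked separately for each concrete method.
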